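# Untangling Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangles describe the highly connected regions of a graph and have been proposed as a formal notion of cluster. Fluck, Kiefer and Standke showed that well-separated Gaussians give rise to incomparable tangles in the similarity graph of a sample. For tangles to count clusters, one also needs a converse: a single cluster must not give rise to two of them.

We prove such a converse for the fully connected graph with Gaussian weights, in every dimension and for every fixed bandwidth. On $n$ points from a strongly log-concave density, this graph asymptotically almost surely has exactly one maximal tangle. For any log-concave density, the same holds among the tangles of order at least $tn^2$, for every small fixed $t>0$. A mixture of $m$ log-concave densities that are far enough apart has exactly $m$ maximal tangles of such order, and the minimum cuts between them recover all but a prescribed fraction of the hidden labels. We also show that, for arbitrary distributions and weights in $[0,1]$, the tangles of the sample correspond to tangles of the distribution, up to a dimension-free error in their orders that is $O(n^{3/2})$ in probability.

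## 1 Introduction

Many clustering methods represent a data set as a weighted graph in which similar points are joined by heavy edges. A cluster is then a region that cannot be cut cheaply. Such regions rarely have sharp borders, so it is useful to describe them without listing their members.

Tangles, introduced by Robertson and Seymour [21], do this. A tangle chooses one side of every cut below a given order, and it makes these choices consistently. Two tangles are *incomparable* if they choose opposite sides of some cut. Diestel and Whittle [7] applied tangles to images, and Fluck [10] related them to hierarchical clustering. Klepper et al. [17] developed tangle algorithms and proved recovery guarantees for them. For Gaussian data, their guarantees concern a restricted family of cuts.

Our starting point is the work of Fluck, Kiefer and Standke [11], who allow all cuts. They give conditions under which the components, or *marginals*, of a Gaussian mixture induce incomparable tangles, and they propose this as a criterion for the separability of clusters. Their conditions are sufficient ones, and they note that there may be tangles which come from no cluster. They ask for upper bounds on the probability that tangles exist, for better results in higher dimensions, for the recovery of hidden labels, and for a theory beyond Gaussians.

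Their criterion is informative only if it fails on a single cluster. This is not obvious even for one Gaussian. Indeed, Example 23 gives a positive definite similarity function, decreasing in the distance, for which one standard Gaussian has two incomparable tangles of quadratic order.

**Our contribution.** We take a single cluster to be a log-concave density. This includes Gaussians with any nonsingular covariance matrix, uniform distributions on convex bodies, and products of exponential distributions. Consider the fully connected graph with weights $\exp(-|x-y|^2/2c^2)$. Fix the distribution and the bandwidth $c$, and let $n\to\infty$. The following statements hold asymptotically almost surely (a.a.s.).

- **One cluster has one tangle** (Theorem 19). For a log-concave density and any fixed $t>0$, no two tangles of order at least $tn^2$ are incomparable. For a strongly log-concave density, no two tangles of any order are incomparable.
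- **Separated clusters correspond bijectively to tangles** (Theorem 20 and Corollary 21). Let $t>0$ be small. If $m$ log-concave marginals are far enough apart, there are exactly $m$ maximal tangles of order at least $tn^2$. The minimum cuts between them approximately follow the hidden labels.
- **The separation need not grow with the dimension** (Corollary 22). Suppose the marginals are translates of one density that is at least as log-concave as $\mathcal N(0,\sigma^2I)$, and $c=\sigma$. For an explicit $t$, the distance $6\sigma\sqrt{\ln(7/r_{\min})}$ suffices, where $r_{\min}$ is the smallest mixing weight.

We also define the tangles of a distribution and show that the tangles of a sample approximate them (Theorem 12). This holds for all weights in $[0,1]$, and hence for both graph models of [11]. The error in the orders is $O(n^{3/2})$ with an absolute constant, and this exponent is optimal.

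The central step is to show that a log-concave distribution has no nontrivial locally minimal cut. At such a cut, each point would have most of its weight on its own side. We prove that this majority persists as one side is enlarged, so that enlarging it lowers the order.

This is a nonlocal relative of the theorem of Casten and Holland [5] and Matano [19] that scalar reaction–diffusion equations have no stable patterns in convex domains. Enlarging a set at unit speed is the classical test for the instability of minimal surfaces, and comparing the neighborhoods of nearby points follows Ollivier's approach to curvature [20]. For a Gaussian distribution, our cut function is a form of noise sensitivity, whose volume-constrained optimizers were studied in [2, 15].

Consistency results are known for spectral clustering [18], for Cheeger cuts [12], and for partition parameters of dense graphs [16]. The optimal sample complexity of Max-Cut was determined recently [1, 14]. The method of Lemmas 9 and 10, which matches fractional cuts and uses symmetrization and contraction, appears in the work of Bender and Krauthgamer [1], and we do not claim it as new. What we add in Section 4 is the transfer of consistent orientations of all cuts. Its formulation is modeled on interleavings in persistent homology [6].

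**Outline.** Section 2 collects facts about tangles and probability, and Section 3 describes the data model. Section 4 treats arbitrary weights. Section 5 contains the results on log-concave data, and Section 6 lists open problems.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $S^c$ for the complement of $S$, and $S\triangle S'$ for the symmetric difference. All sets and functions are measurable.

### 2.1 Graphs and tangles

We use one definition for both graphs and distributions; see [13] for background. Let $\mu$ be a probability measure on a space $\Omega$, and let $w\colon\Omega^2\to[0,1]$ be symmetric and zero on the diagonal. The *order* and the *volume* of $S\subseteq\Omega$ are
$$\kappa(S)=\int_S\int_{S^c}w\,d\mu\,d\mu,\qquad \operatorname{vol}(S)=\int_S\int_\Omega w\,d\mu\,d\mu .$$
We have $\kappa(S)\le\operatorname{vol}(S)\le\mu(S)$. As for every cut function,
$$\kappa(X\setminus Y)+\kappa(Y\setminus X)\le\kappa(X)+\kappa(Y).\tag{1}$$

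**Definition 1.** A *$\mu$-tangle of order $t>0$* is a family $\mathcal T$ of subsets of $\Omega$ with the following properties.

- **T.0** Every $S\in\mathcal T$ has $\kappa(S)<t$.
- **T.1** If $\kappa(S)<t$, then $S\in\mathcal T$ or $S^c\in\mathcal T$.
- **T.2** All $S_1,S_2,S_3\in\mathcal T$ satisfy $\mu(S_1\cap S_2\cap S_3)>0$.
- **T.3** Every $S\in\mathcal T$ has $\operatorname{vol}(S)\ge t$.

For the uniform measure on a weighted graph with $n$ vertices, these are exactly the tangles of order $tn^2$ in the sense of [11]. There, (T.3) is replaced by the exclusion of singletons. Our axiom excludes them because a singleton has $\operatorname{vol}=\kappa$. Conversely, a set of volume below $t$ can be built from singletons through sets of order below $t$, so by (T.2) and induction it lies in no tangle of that order. **From now on, orders in graphs are measured in units of $n^2$.**

A set $S$ *separates* two tangles if $S$ lies in one and $S^c$ in the other. In that case they are *incomparable*, and otherwise one contains the other. A *minimum separator* is a separating set of least order. A tangle is *maximal* if no other tangle contains it.

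**Lemma 2.**

1. *Let $\mathcal T$ have order $t$. If $\kappa(S)$, $\kappa(S')$ and $\operatorname{vol}(S\triangle S')$ are less than $t$, then $S\in\mathcal T$ if and only if $S'\in\mathcal T$.*
2. *Let $X$ be a minimum separator of two tangles of order at least $t$. If $\operatorname{vol}(X\triangle Y)<t$, then $\kappa(Y)\ge\kappa(X)$.*

*Proof.* Let $Z=S\triangle S'$. By (T.1) and (T.3), $Z^c\in\mathcal T$. Since $S\cap S'^c\cap Z^c=\emptyset$, the sets $S$ and $S'^c$ are not both in $\mathcal T$. Part 1 follows by symmetry. If Part 2 failed, Part 1 would make $Y$ a separator of smaller order. ∎

### 2.2 Probability theory

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $\sigma\in(0,\infty]$, a distribution with density $f$ on $\mathbb R^d$ is *$\sigma$-log-concave* if $f(x)e^{|x|^2/2\sigma^2}$ is log-concave. The case $\sigma=\infty$ is ordinary log-concavity. If $\sigma<\infty$, the distribution is *strongly log-concave*. We write $A^r=\{x:\operatorname{dist}(x,A)<r\}$.

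**Theorem 3** (see [4, 22])**.** *Let $\nu$ be $\sigma$-log-concave with $\sigma<\infty$.*

1. *Its orthogonal projections to lines are $\sigma$-log-concave. Its convolution with a $\sigma'$-log-concave distribution is $\sqrt{\sigma^2+\sigma'^2}$-log-concave.*
2. *(Caffarelli) It is the image of the standard Gaussian under a $\sigma$-Lipschitz map, which is nondecreasing if $d=1$.*
3. *It satisfies $\nu(A^r)\ge\Phi(\Phi^{-1}(\nu(A))+r/\sigma)$, and $\operatorname{Var}_\nu(g)\le\sigma^2L^2$ for $L$-Lipschitz $g$.*

Part 3 follows from Part 2 and the Gaussian isoperimetric and Poincaré inequalities.

For points $x_1,\dots,x_n$ and a class $\mathcal F$ of functions, let
$$\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_i\epsilon_iF(x_i),$$
where the expectation is over independent uniform signs $\epsilon_i$.

**Theorem 4** (see [3])**.**

1. *(Contraction) $\operatorname{Rad}(\{|F|:F\in\mathcal F\})\le\operatorname{Rad}(\mathcal F)$.*
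2. *(McDiarmid) Let $Z$ be a function of $n$ independent variables that changes by at most $b$ when one of them is changed. Then $\Pr(Z>\mathbb EZ+z)\le\exp(-2z^2/(nb^2))$ for $z\ge0$.*

## 3 The data model

Let $\mu$ be a distribution on a Polish space $\Omega_0$, and let $w\colon\Omega_0^2\to[0,1]$ be symmetric.

**Definition 5.** A *sample from $\mu$* consists of independent points $x_1,\dots,x_n$ whose laws average to $\mu$. Its graph $G$ has these $n$ points as vertices and has weights $w(x_i,x_j)$ for $i\ne j$. We write $\mu_n$ for the empirical measure and $V_S$ for the set of vertices in $S$.

This covers identically distributed points. It also covers the model of [11], where the number of points from each marginal is fixed. By Chebyshev's inequality, $\mu_n\to\mu$ weakly in probability.

**Example 6.** On $\mathbb R^d$, the *$\delta$-neighborhood graph* has weights $\mathbf 1[|x-y|\le\delta]$. The *fully connected graph* has weights $\hat w_c(x,y)=\exp(-|x-y|^2/2c^2)$.

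It is convenient to be able to divide the mass at a point. We therefore give every point an independent uniform tag in $[0,1]$ and regard $\mu$ and $\mu_n$ as measures on $\Omega=\Omega_0\times[0,1]$. Weights ignore the tags, except that they vanish on the diagonal of $\Omega$. The $\mu_n$-tangles are then the tangles of $G$.

**Notation 7.** A *profile* is a function $u\colon\Omega_0\to[0,1]$. We set
$$\kappa(u)=\iint w(x,y)u(x)(1-u(y))\,d\mu\,d\mu,\qquad\operatorname{vol}(u)=\iint w(x,y)u(x)\,d\mu\,d\mu .$$
The profile of $S\subseteq\Omega$ assigns to $x$ the length of $\{s:(x,s)\in S\}$. It has the same order and volume as $S$. Every $u$ is the profile of $S_u=\{(x,s):s<u(x)\}$.

**Lemma 8.**

1. *Let $S,S'$ have profiles $u,u'$. If $\kappa((1-\tau)u+\tau u')<t$ for all $\tau\in[0,1]$, then every $\mu$-tangle of order $t$ contains both sets or neither.*
2. *Every sequence of profiles has a weak-∗ convergent subsequence. If $u_j\to u$ in this sense, then $\kappa((1-\tau)u+\tau u_j)\to\kappa(u)$ uniformly in $\tau\in[0,1]$.*
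3. *Let $\pi\ll\mu$ be a probability measure such that $\kappa(S)\ge t>0$ whenever $\frac13\le\pi(S)\le\frac23$. Then $\{S:\kappa(S)<t,\ \pi(S)>\frac12\}$ is a $\mu$-tangle of order $t$.*

*Proof.* For Part 1, obtain $S_\tau$ from $S$ by switching, over each $x$, the lowest $\tau$-fraction of $S\setminus S'$ and of $S'\setminus S$. Its profile is $(1-\tau)u+\tau u'$, and $\mu(S_\tau\triangle S_{\tau'})\le|\tau-\tau'|$. Apply Lemma 2 in small steps.

Compactness in Part 2 is the Banach–Alaoglu theorem. The functions $g_j(y)=\int w(x,y)(u_j-u)(x)\,d\mu(x)$ are bounded and tend to $0$ pointwise. The orders in question differ by at most $2\int|g_j|\,d\mu$, which tends to $0$.

In Part 3, (T.0) and (T.1) are clear. Members have $\pi(S)>\frac23$, which gives (T.2). Since $\pi$ has no atoms, every member has a subset of $\pi$-measure $\frac12$. The order of this subset is at least $t$ and at most $\operatorname{vol}(S)$, which gives (T.3). ∎

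By Part 1, membership in a $\mu$-tangle depends only on the profile.

## 4 Results for arbitrary weights

Fix $\xi\ge0$ and set $\eta=(40+\xi)/\sqrt n$. For a finite signed measure $\alpha$, let $W\alpha(y)=\int w(x,y)\,d\alpha(x)$ and
$$\|\alpha\|=\int|W\alpha|\,d(\mu+\mu_n)=\sup_{F\in\mathcal F}\int F\,d\alpha,\qquad\text{where }\mathcal F=\{W\beta:|\beta|\le\mu+\mu_n\}.$$

We compare the two spaces $(\Omega,\mu)$ and $(\Omega,\mu_n)$. Each set is considered in one of them, which determines its order and volume. For $S$ in $(\Omega,\zeta)$ and $S'$ in $(\Omega,\zeta')$, where $\zeta,\zeta'\in\{\mu,\mu_n\}$, define
$$d_w(S,S')=\|\mathbf 1_S\zeta-\mathbf 1_{S'}\zeta'\|+\|\mathbf 1_{S^c}\zeta-\mathbf 1_{S'^c}\zeta'\| .$$
This is a pseudometric. Changing one measure at a time in the double integrals gives
$$|\kappa(S)-\kappa(S')|\le d_w(S,S'),\qquad|\operatorname{vol}(S)-\operatorname{vol}(S')|\le2d_w(S,S').\tag{2}$$
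Sets in different spaces *match* if their distance is at most $\eta$.

Let $\mathcal G$ consist of the functions $\max(F_1,F_2,F_3)$ with $F_1,F_2,F_3\in\mathcal F$, and let
$$\Delta=\sup_{g\in\mathcal G}\Big|\int g\,d(\mu_n-\mu)\Big| .$$

**Lemma 9.** *Fix sets $B_1,\dots,B_q\subseteq\Omega$. With probability at least $1-(q+1)e^{-\xi^2/18}$, we have $\Delta\le(36+\xi)/\sqrt n$ and every $B_j$ matches $V_{B_j}$.*

*Proof.* Take an independent copy $x_1',\dots,x_n'$ of the sample, with empirical measure $\mu_n'$. Define $\mathcal F^*\supseteq\mathcal F$ and $\mathcal G^*\supseteq\mathcal G$ by allowing $|\beta|\le\mu+\mu_n+\mu_n'$. Since $\mathcal G$ does not depend on the copy, Jensen's inequality gives
$$\mathbb E\sup_{g\in\mathcal G}\int g\,d(\mu_n-\mu)\le\mathbb E\sup_{g\in\mathcal G^*}\frac1n\sum_i\big(g(x_i)-g(x_i'))\big.$$
Exchanging $x_i$ and $x_i'$ changes neither the joint law nor $\mathcal G^*$. We may therefore insert random signs, and the right-hand side is at most $2\,\mathbb E\operatorname{Rad}(\mathcal G^*)$.

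Apply the identity $\max(a,b)=\frac12(a+b+|a-b|)$ and contraction twice. This yields
$$\operatorname{Rad}(\mathcal G^*)\le3\operatorname{Rad}(\mathcal F^*)=\frac3n\int\mathbb E_\epsilon\Big|\sum_i\epsilon_iw(x_i,y)\Big|\,d(\mu+\mu_n+\mu_n')(y)\le\frac9{\sqrt n}.$$
The same argument applies to $\mu-\mu_n$. Both suprema are nonnegative, so $\mathbb E\Delta\le36/\sqrt n$.

The members of $\mathcal F$ have the form $W(b\mu)+\frac1n\sum_ib_iw(x_i,\cdot)$ with $|b|,|b_i|\le1$. They are bounded by $2$ in absolute value, and moving one point changes them by at most $1/n$. Hence it changes $\Delta$ by at most $6/n$. McDiarmid's inequality gives the bound on $\Delta$ with failure probability $e^{-\xi^2/18}$.

Finally, $d_w(B,V_B)$ is the supremum of $\int g\,d(\mu_n-\mu)$ over the functions $g=\mathbf 1_BF_1+\mathbf 1_{B^c}F_2$ with $F_1,F_2\in\mathcal F$. The same proof applies, with $6/\sqrt n$ in place of $9/\sqrt n$. ∎

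In the next two lemmas, we assume the event of Lemma 9.

**Lemma 10.** *For every partition $(S_1,S_2,S_3)$ of one space, there is a partition $(S_1',S_2',S_3')$ of the other such that each $S_a$ matches $S_a'$. Empty parts are allowed.*

*Proof.* Let $\zeta,\zeta'$ be the two measures. Let $u=(u_1,u_2,u_3)$ range over the nonnegative triples in $L^\infty(\zeta')$ with sum $1$. This set is convex and weak-∗ compact. The expression $\sum_a\int F_a\,d(\mathbf 1_{S_a}\zeta-u_a\zeta')$ is affine and continuous in $u$, and affine in $F\in\mathcal F^3$. By the minimax theorem [9], we may exchange minimum and supremum:
$$\min_u\sum_a\|\mathbf 1_{S_a}\zeta-u_a\zeta'\|=\sup_{F\in\mathcal F^3}\Big(\sum_a\int_{S_a}F_a\,d\zeta-\int\max_aF_a\,d\zeta'\Big)\le\Delta .$$
Take a minimizer $u$.

If $\zeta'=\mu$, average $u$ over the tags, and divide the interval over each $x$ into parts of lengths $u_a(x)$. This gives a partition without changing the norms.

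If $\zeta'=\mu_n$, put each vertex $x_i$ independently into $S_a'$ with probability $u_a(x_i)$. For every $y$, the variable $W((\mathbf 1_{S_a'}-u_a)\mu_n)(y)$ is centered and has variance at most $1/(4n)$. So some outcome increases the sum of the norms by at most $3/\sqrt n$.

In both cases $\sum_a\|\mathbf 1_{S_a}\zeta-\mathbf 1_{S_a'}\zeta'\|\le\eta$, and this sum bounds each $d_w(S_a,S_a')$. ∎

Sets at small distance may differ on most of their elements. Nevertheless, tangles orient them alike.

**Lemma 11.** *Let $S,\tilde S$ be sets in the same space with $d_w(S,\tilde S)\le2\eta$. Every tangle of that space of order $t>\kappa(S)+3\eta$ contains both or neither.*

*Proof.* Inequality (2) remains valid when indicators are replaced by functions with values in $[0,1]$. The function $u_\tau=(1-\tau)\mathbf 1_S+\tau\mathbf 1_{\tilde S}$ has distance at most $2\eta$ from $S$. For $\mu$, the claim thus follows from Lemma 8(1).

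For $\mu_n$, give each vertex $x_i\in S\triangle\tilde S$ an independent uniform time $\tau_i\in[0,1]$. Obtain $S_\tau$ from $S$ by switching the vertices with $\tau_i\le\tau$. For fixed $y$,
$$W\big((\mathbf 1_{S_\tau}-u_\tau)\mu_n\big)(y)=\frac1n\sum_iv_i\big(\mathbf 1[\tau_i\le\tau]-\tau\big)$$
with constants $|v_i|\le1$. By symmetrization, the expected supremum over $\tau$ of its absolute value is at most
$$\frac2n\,\mathbb E\sup_\tau\Big|\sum_i\epsilon_iv_i\mathbf 1[\tau_i\le\tau]\Big|\le\frac4{\sqrt n}.$$
The last step is Doob's $L^2$ inequality, conditionally on the times.

Integrating over $y$, we find distinct times such that $d_w(S_\tau,u_\tau)\le16/\sqrt n\le\eta$ for all $\tau$. Then all $S_\tau$ have order less than $t$. Consecutive sets differ in one vertex, of volume at most $1/n<t$, so Lemma 2 applies. ∎

**Theorem 12.** *Let $\mu$ and $w$ be as in Section 3, and fix sets $B_1,\dots,B_q$. With probability at least $1-(q+1)e^{-\xi^2/18}$, the following hold.*

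1. *Every set in either space matches a set in the other, and $B_j$ matches $V_{B_j}$. The orders of matching sets differ by at most $\eta$.*
2. *For every tangle $\mathcal T$ of order $t>4\eta$ in either space, the other space has a tangle $\mathcal T'$ of order $t-4\eta$ such that*
$$S'\in\mathcal T'\iff S\in\mathcal T\qquad\text{whenever $S'$ matches $S$ and }\kappa(S')<t-4\eta .\tag{3}$$
3. *If $t>8\eta$, then $\mathcal T''=\{S\in\mathcal T:\kappa(S)<t-8\eta\}$.*

*Proof.* Part 1 follows from Lemmas 9 and 10 and from (2).

For Part 2, use (3) as the definition of $\mathcal T'$. By Lemma 11, it does not depend on the choice of $S$. Complements of matching sets match, so (T.0) and (T.1) hold. Axiom (T.3) follows from (2).

Call a set of order below $t-4\eta$ *small* if it is not in $\mathcal T'$. If $Y$ is small and $X\subseteq Y$ has order below $t-4\eta$, then $X$ is small. Otherwise, matching the partition $(X,Y\setminus X,Y^c)$ would give two disjoint members of $\mathcal T$.

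Suppose (T.2) fails. After a change on a null set, three small sets cover $\Omega$. For any two of them, say $X$ and $Y$, inequality (1) lets us replace $X$ by $X\setminus Y$ or $Y$ by $Y\setminus X$ without raising its order. Doing this for all three pairs yields a partition into small sets. By Lemma 10, the other space has a partition into three sets whose complements lie in $\mathcal T$. This contradicts (T.2) for $\mathcal T$.

Part 3 follows by applying (3) twice. ∎

**Remark 13.** The rate $n^{-1/2}$ is optimal. The largest order of a tangle in a unit-weight clique containing a fraction $p$ of the vertices is $\frac29p^2+O(1/n)$. When identically distributed points are drawn from two disjoint cliques of different masses, $p$ fluctuates on the scale $n^{-1/2}$.

## 5 Results for the fully connected graph

In this section $w=\hat w_c$, for an arbitrary fixed $c>0$.

### 5.1 Cuts in a log-concave distribution

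Let $\nu$ be $\sigma$-log-concave with density $f$, where $\sigma\in(0,\infty]$. Define
$$D(x)=\int w(x,y)\,d\nu(y),\qquad a=\int D\,d\nu,\qquad d\pi=\frac Da\,d\nu,\qquad d\nu_x(y)=\frac{w(x,y)}{D(x)}\,d\nu(y).$$
Thus $D$ is the degree, $\pi$ weights points by their degree, and $\nu_x$ is the law of a random neighbor of $x$. The measures $\nu$, $\pi$ and $\nu_x$ have the same null sets. Every $\nu_x$ is $s$-log-concave, where
$$s^{-2}=\sigma^{-2}+c^{-2}.$$
We set $\rho=s^2/c^2$. Then $\rho\le1$, with equality exactly when $\sigma=\infty$.

Let $Pg(x)=\int g\,d\nu_x$. For a unit vector $e$, differentiation gives
$$\partial_ePg(x)=c^{-2}\operatorname{Cov}_{y\sim\nu_x}\big(g(y),\,y\cdot e\big).\tag{4}$$
By Cauchy–Schwarz and Theorem 3(3), $P$ therefore maps $L$-Lipschitz functions to $\rho L$-Lipschitz functions.

Write $\pi(v)=\int v\,d\pi$, $\|v\|_1=\pi(|v|)$, and
$$K(u)=\kappa(u)/a=\pi\big(u(1-Pu)\big).$$
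Note that $\operatorname{vol}(u)=a\pi(u)$. The operator $P$ is self-adjoint on $L^2(\pi)$ and fixes constants. It is positive semidefinite because the Gaussian kernel is. Hence $\pi(vPv)\ge\pi(v)^2$, and expanding $K$ gives
$$K(u+v)\le K(u)-\pi\big((2Pu-1)v\big)-\pi(v)^2.\tag{5}$$

We first bound how fast a set loses weight as $x$ moves.

**Lemma 14.** *Let $0<\nu(A)<1$ and $g_A(x)=\Phi^{-1}(\nu_x(A))$. Then $|\nabla g_A|\le\rho/s$ everywhere. If $\sigma=\infty$, the inequality is strict.*

*Proof.* Fix $x$ and a unit vector $e$. By Theorem 3, the law of $y\cdot e$ under $\nu_x$ is that of $T(Z)$, where $Z$ is standard Gaussian and $T$ is nondecreasing and $s$-Lipschitz.

Among sets of given measure, an upper level set of $y\cdot e$ has the largest covariance with $y\cdot e$. With $z=-g_A(x)$, we obtain
$$\operatorname{Cov}(\mathbf 1_A,y\cdot e)\le\operatorname{Cov}(\mathbf 1[Z>z],T(Z))\le\operatorname{Cov}(\mathbf 1[Z>z],sZ)=s\varphi(z).$$
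The second inequality holds because $sZ-T(Z)$ is nondecreasing in $Z$, and it is strict unless this function is constant. By (4), $\partial_eg_A\le s/c^2=\rho/s$.

Suppose equality holds and $\sigma=\infty$. Then $y\cdot e$ has a law $\mathcal N(b,c^2)$ under $\nu_x$. Its moment generating function gives
$$D(x+\tau e)=D(x)\exp\big(\tau(b-x\cdot e)/c^2\big)\qquad\text{for all }\tau\in\mathbb R.$$
This is impossible, since $D$ tends to $0$ at infinity. ∎

Enlarging a set gains weight at rate at least $1/s$, which compensates for this loss.

**Lemma 15.** *Let $C$ be closed and nonempty, and suppose $\nu_x(C)\ge\Phi(z)$ for all $x\in C$. Write $\ell(x)=\operatorname{dist}(x,C)$. For every $r>0$,*
$$K(\mathbf 1_{C^r})-K(\mathbf 1_C)\le\int_{C^r\setminus C}\Big(1-2\Phi\big(z+(1-\rho)\ell(x)/s\big)\Big)\,d\pi(x).$$
*If $\sigma=\infty$ and $\pi(C)<1$, the inequality is strict.*

*Proof.* Pairs of points inside $C^r\setminus C$ cancel by symmetry, so
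$$K(\mathbf 1_{C^r})-K(\mathbf 1_C)=\int_{C^r\setminus C}\Big(\nu_x\{\ell>\ell(x)\}-\nu_x\{\ell<\ell(x)\}\Big)\,d\pi(x).$$
The integrand is at most $1-2\nu_x(A)$, where $A=C^{\ell(x)}$.

Let $x'\in C$ be nearest to $x$. Theorem 3(3), applied to $\nu_{x'}$, gives $g_A(x')\ge z+\ell(x)/s$. By Lemma 14,
$$g_A(x)\ge z+(1-\rho)\ell(x)/s,$$
strictly if $\sigma=\infty$. If $\nu(A)=1$, this holds trivially with $g_A=\infty$.

Finally, if $\pi(C)<1$, then $C^r\setminus C$ has positive measure by Theorem 3(3). This gives the strict inequality. ∎

We can now show that every nontrivial cut is improved by a small change.

**Theorem 16.** *For every $\varepsilon\in(0,\frac12]$, there is $\gamma(\varepsilon)>0$, depending on $\nu$ and $c$, with the following property. For every profile $u$ with $\varepsilon\le\pi(u)\le1-\varepsilon$, there is a profile $u'$ with*
$$\|u'-u\|_1\le\varepsilon\qquad\text{and}\qquad K(u')\le K(u)-\gamma(\varepsilon).$$
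*If $\sigma<\infty$, one may take $\gamma(\varepsilon)=(1-\rho)\varepsilon^2/100$.*

*Proof.* **The case $\sigma<\infty$.** Let $\tau=(1-\rho)\varepsilon/50$, so that $\gamma(\varepsilon)=\tau\varepsilon/2$. Suppose that no such $u'$ exists.

As in Ekeland's principle [8], let $\bar u$ minimize $K(\cdot)+\tau\|\cdot-u\|_1$ over the profiles within distance $\varepsilon$ of $u$. A minimizer exists by Lemma 8(2) and lower semicontinuity of the norm. Our assumption gives $\|\bar u-u\|_1<\varepsilon/2$. Hence $\varepsilon/2<\pi(\bar u)<1-\varepsilon/2$, and
$$K(\bar u+v)\ge K(\bar u)-\tau\|v\|_1\quad\text{if $\bar u+v$ is a profile and }\|v\|_1\le\varepsilon/2.\tag{6}$$

Let $h=2P\bar u-1$, and consider the closed set $C=\{h\ge-\tau\}$. Apply (5) and (6) to $v=-\frac\varepsilon2\bar u\mathbf 1_{C^c}$. They force $v=0$, so $\bar u\le\mathbf 1_C$ almost everywhere. For $x\in C$, it follows that
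$$\nu_x(C)\ge P\bar u(x)\ge\tfrac{1-\tau}2=\Phi(z),$$
where this equation defines $z\in[-\frac14,0]$.

Set $r_0=s\varepsilon/8$. We claim that
$$\|\mathbf 1_{C^{r_0}}-\bar u\|_1<\varepsilon/4.\tag{7}$$
By (4) and $\operatorname{Var}_{\nu_x}(\bar u)\le\frac14$, the function $h$ is $(1/s)$-Lipschitz. Thus $h\ge-\tau-\varepsilon/8$ on $C^{r_0}$. If (7) failed, we could scale $\mathbf 1_{C^{r_0}}-\bar u$ down to a function $v$ of norm $\varepsilon/4$. By (5), adding $v$ would change $K$ by at most
$$(\tau+\varepsilon/8-\varepsilon/4)\|v\|_1<-\tau\|v\|_1,$$
contrary to (6).

Positive level sets of a distance function are Lebesgue null, so $\pi(C^r)$ is continuous in $r>0$. It tends to $1$ as $r\to\infty$. Choose $r_1>r_0$ with $\|\mathbf 1_{C^{r_1}}-\bar u\|_1=\varepsilon/2$.

By (5), $K(\mathbf 1_C)-K(\bar u)\le\tau\|\mathbf 1_C-\bar u\|_1$. The integrand in Lemma 15 is everywhere at most $\tau$. Since $\varphi\ge\frac38$ on $[-\frac14,\frac14]$, it is at most $\tau-\frac3{32}(1-\rho)\varepsilon$ on $C^{r_1}\setminus C^{r_0}$. By (7), this set has measure more than $\varepsilon/4$. Altogether,
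$$K(\mathbf 1_{C^{r_1}})-K(\bar u)\le\frac{\tau\varepsilon}2-\frac3{128}(1-\rho)\varepsilon^2<-\frac{\tau\varepsilon}2 .$$
This contradicts (6).

**The case $\sigma=\infty$.** Suppose first that a profile $u$ with $0<\pi(u)<1$ is a local minimizer of $K$ for $\|\cdot\|_1$. Let $C=\{Pu\ge\frac12\}$. Applying (5) to small positive multiples of $\mathbf 1_C-u$, restricted first to $C$ and then to $C^c$, shows that $u=\mathbf 1_C$ almost everywhere. Lemma 15 with $z=0$ now gives $K(\mathbf 1_{C^r})<K(u)$ for all $r>0$. Since $\pi(C^r\setminus C)\to0$ as $r\to0$, this is a contradiction.

It remains to make the improvement uniform. Suppose that profiles $u_j$ with $\varepsilon\le\pi(u_j)\le1-\varepsilon$ admit no improvement by $1/j$ within distance $\varepsilon$. Pass to a weak-∗ limit $u$. We have just shown that some $u'$ satisfies $\|u'-u\|_1<\varepsilon$ and $K(u')<K(u)$. There are profiles $\alpha,\beta$ with
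$$u'=u+\alpha(1-u)-\beta u,\qquad|u'-u|=\alpha(1-u)+\beta u.\tag{8}$$
The profiles $u_j'=u_j+\alpha(1-u_j)-\beta u_j$ converge to $u'$, and $\limsup_j\|u_j'-u_j\|_1<\varepsilon$. By Lemma 8(2), $K(u_j)-K(u_j')$ has a positive limit, a contradiction. ∎

To obtain a tangle from Lemma 8(3), we set
$$\theta=\inf\{K(u):\tfrac13\le\pi(u)\le\tfrac23\}.$$

**Lemma 17.** *We have $\theta>0$. If $\sigma<\infty$, then $\theta\ge\frac29(1-\rho)$.*

*Proof.* Since $K\ge0$, Theorem 16 gives $\theta\ge\gamma(\frac13)$.

For the second claim we use a standard argument [20]. For bounded Lipschitz $g$, the contraction of Lipschitz constants gives $\operatorname{Var}_\pi(P^jg)=O(\rho^{2j})$. These functions are dense in $L^2(\pi)$. By the spectral theorem, $P$ has norm at most $\rho$ on functions of mean zero. With $p=\pi(u)$,
$$K(u)\ge p-p^2-\rho\operatorname{Var}_\pi(u)\ge(1-\rho)p(1-p).\qquad∎$$

### 5.2 A single cluster

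The next lemma passes from samples to distributions without any loss in the order. To cover mixtures as well, we take $\Omega_0=\mathbb R^d\times[m]$. The second coordinate is a hidden label, which $w$ ignores. Weak convergence refers to $\Omega_0$.

**Lemma 18.** *Consider data sets of sizes $n_j\to\infty$ whose empirical measures $\mu_{n_j}$ converge weakly to $\mu$. Let $X_j$ be a minimum separator of two tangles of order at least $t$ in the $j$-th graph. Along a subsequence, $\mathbf 1_{X_j}\mu_{n_j}$ converges weakly to $u\mu$ for a profile $u$. It satisfies $\operatorname{vol}(u)\ge t$, $\operatorname{vol}(1-u)\ge t$, and*
$$\kappa(u')\ge\kappa(u)\quad\text{for all profiles $u'$ with }\operatorname{vol}(|u'-u|)<t.$$

*Proof.* The measures $\mathbf 1_{X_j}\mu_{n_j}$ are tight, and every limit is dominated by $\mu$. This gives $u$. Since $w$ is bounded and continuous, orders and volumes converge. The volume bounds follow from (T.3).

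Suppose $u'$ violates the last assertion, and write it as in (8). Approximate $\alpha$ and $\beta$ in $L^1(\mu)$ by continuous profiles, so closely that still
$$\kappa\big(u+\alpha(1-u)-\beta u\big)<\kappa(u),\qquad\operatorname{vol}\big(\alpha(1-u)+\beta u\big)<t.$$
Obtain $Y_j$ from $X_j$ by independently adding each vertex $x\notin X_j$ with probability $\alpha(x)$ and removing each $x\in X_j$ with probability $\beta(x)$.

The expectations of $\kappa(Y_j)$ and $\operatorname{vol}(X_j\triangle Y_j)$ converge to the two left-hand sides. Both variables concentrate by McDiarmid's inequality. For large $j$, some outcome thus contradicts Lemma 2(2). ∎

**Theorem 19.** *Let $\nu$ have a log-concave density on $\mathbb R^d$, let $c>0$, and let $G$ be the fully connected graph of a sample of size $n$ from $\nu$.*

1. *No two $\nu$-tangles are incomparable.*
2. *For all $n$ and $\xi\ge0$, the following holds with probability at least $1-e^{-\xi^2/18}$. For every $t$, any two tangles of $G$ of order at least $t$ agree on all sets of order less than $t-5(40+\xi)/\sqrt n$.*
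3. *For fixed $t>0$, a.a.s. no two tangles of $G$ of order at least $t$ are incomparable. If $t<a\theta$, then a.a.s. such a tangle exists.*
4. *If $\nu$ is strongly log-concave, then a.a.s. $G$ has exactly one maximal tangle.*

*Proof.* **Part 1.** Suppose $\mathcal T_1$ and $\mathcal T_2$ are incomparable, and let $t$ be the smaller of their orders. Among the separating profiles in $\mathcal T_1$, take a sequence whose orders tend to the infimum. By Lemma 8, a weak-∗ limit $u$ also separates the tangles and attains the infimum. By (T.2), $0<\pi(u)<1$. Theorem 16, with small $\varepsilon<t/a$, gives $u'$ with $\kappa(u')<\kappa(u)$ and $\operatorname{vol}(S_u\triangle S_{u'})<t$. This contradicts Lemma 2(2).

**Part 2.** Apply Theorem 12 with $q=0$. A separator of order below $t-5\eta$ would match a set of order below $t-4\eta$. By (3), this set would separate two $\nu$-tangles.

**Part 3.** Suppose incomparable tangles of order at least $t$ exist with probability not tending to $0$. Since $\mu_n\to\nu$ in probability, we can select data sets as in Lemma 18. The resulting profile is a nontrivial local minimizer of $K$, contrary to Theorem 16. Existence follows from Lemma 8(3) and Theorem 12.

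**Part 4.** We show that vertices in the tails are attached mainly to vertices further in.

Under $\nu_x$, the variable $|y|$ has mean at most $\rho|x|+O(1)$ and variance at most $s^2$. Since $\rho<1$, there is $R$ such that $\nu_x\{|y|<|x|\}\ge\frac34$ whenever $|x|>R$. Choose $b>0$ with $D\ge4b$ on $\{|x|\le R\}$.

Call a vertex $x$ *good* in either of the following cases, where edge weights are not normalized.

- We have $|x|\le R$, and the total weight at $x$ exceeds $2bn$.
- We have $|x|>R$, and the weight from $x$ to vertices of smaller norm exceeds its weight to all other vertices by more than $2$.

*A.a.s. all vertices are good.* For $|x|\le R$, this follows from Theorem 4(2) and a union bound. For fixed $x$ with $|x|>R$, consider
$$Z_x=\sum_iw(x,x_i)\big(\mathbf 1[|x_i|<|x|]-\mathbf 1[|x_i|\ge|x|]\big).$$
Omitting one summand changes $Z_x$ by at most $1$. So the expected number of bad vertices of norm greater than $R$ is at most
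$$\int_{|x|>R}n\Pr(Z_x\le3)\,f(x)\,dx.\tag{9}$$
The variable $Z_x$ has mean at least $nD(x)/2$ and variance at most $nD(x)$. By Theorem 4(2), the integrand tends to $0$ pointwise. It is also at most $16f/D$. This follows from Chebyshev's inequality if $nD(x)\ge12$, and is trivial otherwise.

To see that $f/D$ is integrable, let $z=\rho x+(1-\rho)y$. Strong log-concavity gives
$$f(z)\ge f(x)^\rho f(y)^{1-\rho}\exp\Big(\frac{\rho(1-\rho)|x-y|^2}{2\sigma^2}\Big).$$
Since $\rho/\sigma^2=(1-\rho)/c^2$, the exponential factor equals $1/w(x,z)$. Integrating over $y$ yields
$$D(x)\ge(1-\rho)^df(x)^\rho\int f^{1-\rho}.$$
Hence $f/D=O(f^{1-\rho})$, which is integrable because $f$ has Gaussian tails. By dominated convergence, (9) tends to $0$.

*A.a.s. every separator has a side with at most $bn$ vertices.* Choose a ball of $\nu$-measure greater than $1-b/2$, say of radius $R'$. A.a.s. fewer than $bn/2$ vertices lie outside it. A cut with more than $bn$ vertices on each side then has order at least $t_0=e^{-2R'^2/c^2}b^2/4$. By Part 3, a.a.s. no cut of such order separates two tangles.

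Assume both events. Suppose two tangles are incomparable, let $t$ be the smaller of their orders, and let $X$ be a minimum separator with $|X|\le bn$. Since $X$ belongs to a tangle, $|X|\ge2$.

Call $x\in X$ *exceptional* if it has more weight to $X^c$ than to $X$. Removing such a vertex lowers the order, so Lemma 2(2) gives $\operatorname{vol}(\{x\})\ge t>\kappa(X)$. Thus $x$ carries more than half of the weight of the cut. In particular, at most one vertex is exceptional.

Let $x$ be a nonexceptional vertex of $X$ of least norm. If $|x|\le R$, its weight to $X$ is at most $bn$, which is less than half its total weight. If $|x|>R$, then at most one vertex of $X$ has smaller norm, and goodness again shows that $x$ has more weight to $X^c$ than to $X$. Both cases are contradictions. So the tangles of $G$ form a finite nonempty chain. ∎

Part 4 applies within the model of [11]. Suppose that spherical Gaussians of variance $\sigma^2$ have their means in a ball of radius $b<\sigma$. The Hessian of the logarithm of the mixture density is then at most $-(\sigma^2-b^2)\sigma^{-4}I$. Hence, for every fixed bandwidth, a.a.s. there are no incomparable tangles. This includes any two such Gaussians at distance less than $2\sigma$.

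### 5.3 Mixtures

Let $\nu_1,\dots,\nu_m$ have log-concave densities on $\mathbb R^d$, and let $r_1,\dots,r_m>0$ be mixing weights. Under $\mu$, a point has label $k$ with probability $r_k$ and then has law $\nu_k$. Let $V_k$ be the set of vertices with label $k$.

Write $\pi_k$, $K_k$, $\gamma_k$ and $\theta_k$ for the objects of Section 5.1 belonging to $\nu_k$. Set
$$a_{kl}=r_kr_l\iint w\,d\nu_k\,d\nu_l,\qquad a_k=a_{kk},\qquad\bar a=\sum_ka_k,\qquad\omega=\sum_{k\ne l}a_{kl}.$$
Thus $\omega$ measures the overlap of the marginals. If a profile $u$ restricts to $u_k$ on label $k$, then
$$0\le\kappa(u)-\sum_ka_kK_k(u_k)\le\omega,\qquad\operatorname{vol}(u)\le\sum_ka_k\pi_k(u_k)+\omega.\tag{10}$$

**Theorem 20.** *Suppose that $\varepsilon\in(0,\frac12]$ and $t$ satisfy*
$$\varepsilon\bar a+\omega<t<\min_ka_k\theta_k\qquad\text{and}\qquad\omega<\min_ka_k\gamma_k(\varepsilon).$$
*Then a.a.s. the fully connected graph of a sample from $\mu$ has the following properties.*

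1. *It has exactly $m$ maximal tangles of order at least $t$. They can be numbered so that $V_k\in\mathcal T_k$.*
2. *For every minimum separator $X\in\mathcal T_k$ of $\mathcal T_k$ and $\mathcal T_l$, there is a union $U$ of label classes, including $V_k$ but not $V_l$, with $\operatorname{vol}(X\triangle U)<t$.*

*Proof.* We first show that a.a.s. every minimum separator $X$ of any two tangles of order at least $t$ satisfies $\operatorname{vol}(X\triangle U)<t$ for some union $U$ of label classes. Otherwise, we can select counterexamples $X_j$ as in Lemma 18, with limit $u$.

Suppose $\varepsilon\le\pi_k(u_k)\le1-\varepsilon$ for some $k$, and modify $u_k$ according to Theorem 16. By (10), the modification has volume at most $\varepsilon a_k+\omega<t$. It changes the order by at most $\omega-a_k\gamma_k(\varepsilon)<0$. This contradicts Lemma 18.

Hence every $u_k$ is within $\varepsilon$ of $0$ or $1$ in $L^1(\pi_k)$. Let $U$ consist of the classes with $\pi_k(u_k)>1-\varepsilon$. Label classes are open and closed in $\Omega_0$, so
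$$\operatorname{vol}(X_j\triangle U)\to\operatorname{vol}(|u-\mathbf 1_U|)\le\varepsilon\bar a+\omega<t.$$
This contradicts the choice of $X_j$ and proves the claim.

Since $\omega<t$, a.a.s. all unions of label classes have order below $t$. Let $\mathcal T$ be a tangle of order at least $t$. If two such unions are not in $\mathcal T$, then by (T.2) neither is their union. It follows that $\mathcal T$ contains exactly one class $V_k$, and that it contains a union of classes exactly when that union includes $V_k$.

If two tangles of order at least $t$ are incomparable, the claim and Lemma 2(1) show that a union of classes separates them. So the tangles of order at least $t$ containing a given $V_k$ form a chain. Tangles in different chains are incomparable.

Each chain is a.a.s. nonempty. Indeed, (10) and Lemma 8(3), applied to $\pi_k$, give a $\mu$-tangle of order $a_k\theta_k>t$ that contains the set of points with label $k$. Theorem 12 transfers it to the sample. This proves Part 1. Part 2 follows from the claim and Lemma 2(1). ∎

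**Corollary 21.** *Fix log-concave marginals, their weights, $c>0$, $\beta>0$, and $0<t<\min_ka_k\theta_k$. There is $L$ with the following property. If the marginals are moved by isometries so that their means are at least $L$ apart, then a.a.s. there are exactly $m$ maximal tangles of order at least $t$. Moreover, every minimum separator of two of them differs in at most $\beta n$ vertices from a union of label classes that separates them.*

*Proof.* Isometries preserve $a_k$, $\theta_k$ and $\gamma_k$, while $\omega\to0$ uniformly as $L\to\infty$.

Choose $R$ such that every marginal has mass greater than $1-\beta/2$ within distance $R$ of its mean. A.a.s. every set of more than $\beta n$ vertices has more than $\beta n/(2m)$ vertices in one of these balls. Its volume is then at least $t_0=e^{-2R^2/c^2}\beta^2/(5m^2)$ for large $n$.

Choose $\varepsilon$ small and then $L$ large, so that Theorem 20 applies to both $t$ and $\min(t,t_0)$. The two applications concern the same $m$ maximal tangles, and the second gives the bound on the separators. ∎

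To recover the labels, choose a minimum separator for each pair of tangles. Give a vertex label $k$ if it lies on the side of $\mathcal T_k$ in all $m-1$ separators involving $k$. All but $\binom m2\beta n$ vertices then receive their hidden label.

### 5.4 Explicit parameters

For translates of a strongly log-concave density, the conditions can be checked without reference to the dimension.

**Corollary 22.** *Let $\nu$ be $\sigma$-log-concave with $\sigma<\infty$, let $c=\sigma$, and let $a=\iint w\,d\nu\,d\nu$. Let the $m\ge2$ marginals be translates of $\nu$ whose means are at least $\lambda$ apart.*

1. *If $\lambda\ge6\sigma\sqrt{\ln(7/r_{\min})}$, the conclusions of Theorem 20 hold for $t=ar_{\min}^2/10$.*
2. *If the mixing weights are equal and $\lambda>\sigma\sqrt{6\ln(9(m-1))}$, then with probability $1-e^{-\Omega(n)}$ there are $m$ pairwise incomparable tangles, the $k$-th of which contains $V_k$.*

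*Proof.* Here $\rho=\frac12$, so $\theta_k\ge\frac19$ and we may take $\gamma_k(\varepsilon)=\varepsilon^2/200$.

The function $H(z)=\iint w(x+z,y)\,d\nu\,d\nu$ is even. By Theorem 3(1), it is proportional to a $\sqrt3\sigma$-log-concave density. Thus $H(z)e^{|z|^2/6\sigma^2}$ is even and log-concave, and hence maximal at $0$. This gives
$$a_{kl}\le r_kr_l\,a\,e^{-\lambda^2/6\sigma^2}\qquad(k\ne l).$$

In Part 1, we obtain $\omega\le a(r_{\min}/7)^6$. With $\varepsilon=r_{\min}^2/20$,
$$\varepsilon\bar a\le\frac{ar_{\min}^2}{20},\qquad a_k\theta_k\ge\frac{ar_{\min}^2}9,\qquad a_k\gamma_k(\varepsilon)\ge\frac{ar_{\min}^6}{80000}.$$
Since $7^6>80000$, Theorem 20 applies.

In Part 2, each label class has $\mu$-order less than $a/(9m^2)$. Lemma 8(3) gives $m$ tangles of order $a/(9m^2)$, each containing its own class. Apply Theorem 12 with $\xi$ a small multiple of $\sqrt n$. ∎

For two equally weighted Gaussians, Part 2 applies for $\lambda\ge3.64\sigma$ in every dimension. The criterion of [11] for this graph requires $\lambda>4.27\sigma$ in dimension one.

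Finally, Theorem 19 depends on the form of the weights. Adding a constant to them can destroy it.

**Example 23.** Let $\nu=\mathcal N(0,I_d)$. For the weights $\hat w_1$, we have $a=3^{-d/2}$, $\pi=\mathcal N(0,\frac23I_d)$ and $\rho=\frac12$. Now use the weights $w=\frac12(\hat w_1+a)$, which are positive definite and decrease with the distance. With $K$ still referring to $\hat w_1$, the new order function is
$$\kappa(u)=\frac a2\Big(K(u)+\nu(u)(1-\nu(u))\Big).$$
By Lemmas 17 and 8(3), each of $\pi$ and $\nu$ defines a tangle of order $a/18$.

For $B=\{|x|^2\le5d/6\}$, the law of large numbers gives $\pi(B)\to1$ and $\nu(B)\to0$ as $d\to\infty$. For large $d$, it follows that
$$\kappa(B)\le\frac a2\big(\pi(B^c)+\nu(B)\big)<\frac a{20},$$
so $B$ separates the two tangles. Fix such a $d$. By Theorem 12, a sample from this single Gaussian has two incomparable tangles of order $a/20$ with probability $1-e^{-\Omega(n)}$.

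## 6 Conclusion

In the fully connected graph, incomparable tangles whose orders stay bounded away from zero show that the data do not come from one log-concave density. For sufficiently separated log-concave marginals, the maximal tangles above a fixed small order correspond exactly to the marginals.

Several questions remain. Theorem 12 covers the neighborhood graph, but Lemma 14 uses Gaussian weights. We do not know whether Theorem 19(1) holds for the neighborhood graph. The exact counts in Theorems 19 and 20 are asymptotic for a fixed distribution, and we have not bounded the sample size they require. Theorem 20 also says nothing about tangles of order below $t$. Finally, it would be useful to know whether the instability of cuts in Theorem 16 leads to an efficient local search for the minimum separators.
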